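\documentclass[11pt]{article}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=1pt,topsep=2pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\NN}{\mathbb N}
\newcommand{\knn}{{k\in\NN}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\fix}{\operatorname{Fix}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\xb}{\overline{x}}

\title{\textsf{\textbf{Accelerated proximal gradient methods\\
for affinely constrained least squares:\\
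A short proof of strong convergence}}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moursi, Naguib, Pavlovic and Vavasis \cite{MNPV} studied the accelerated
proximal gradient (APG) method for a least-squares objective on a closed affine
subspace. Under closedness assumptions, they proved that the iterates converge
strongly to the solution nearest to the starting point, for every momentum
sequence that drives the function values to the minimum. We prove this theorem
in full from an invariant affine subspace, Pythagoras' theorem and the open
mapping theorem. Neither fixed point theory nor a comparison with the
unaccelerated method is needed. One further scalar identity, combined with the
spectral theorem, gives the closedness-free affine-quadratic theorem of Bartz,
Bauschke, Gao and Moursi \cite{BBGM} and extends it to all momentum sequences in
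$[-1,1]$. An example shows that closedness cannot be dropped when the momentum
is unrestricted.
\end{abstract}

\section{Introduction}

In all that follows,
\begin{equation}
\boxed{\begin{aligned}
&\text{$X$ and $Y$ are real Hilbert spaces, and $U\subseteq X$ is a nonempty closed affine subspace;}\\
&\text{$A\colon X\to Y$ is bounded and linear, $b\in Y$, and $\beta>0$ satisfies $\beta\ge\norm{A}^2$.}
\end{aligned}}
\end{equation}
The problem under consideration is
\begin{equation}
\text{minimize}\quad f(x):=\tfrac12\norm{Ax-b}^2\quad\text{subject to}\quad x\in U.
\end{equation}
Write $F:=f+\iota_U$, $\mu:=\inf F(X)$ and $S:=\operatorname{argmin}F$. The
proximal gradient method (PGM) repeatedly applies
\begin{equation}
T\colon X\to U\colon y\mapsto P_U\big(y-\tfrac1\beta A^*(Ay-b)\big).
\end{equation}

\begin{example}[alternating projections]\label{ex:map}
Let $V$ be a closed affine subspace of $X$, let $v\in V$, and put
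$Q:=P_{(V-V)^\perp}$. Then $\dist(x,V)=\norm{Qx-Qv}$. The choice
$(A,b,\beta)=(Q,Qv,1)$ therefore gives $f=\frac12\dist^2(\cdot,V)$ and
$T=P_UP_V$.
\end{example}

Fix $x_0\in X$ and an \emph{arbitrary} real sequence $(\alpha_k)_\knn$, the
momentum. The APG iterates are
\begin{equation}\label{eq:apg}
y_0:=x_0,\qquad x_{k+1}:=Ty_k,\qquad y_{k+1}:=x_{k+1}+\alpha_k(x_{k+1}-x_k).
\end{equation}
This is the scheme of \cite{MNPV}, where $y_k$ is written as $x_k+r_k$.
Nesterov's method \cite{Nes} and Beck and Teboulle's FISTA \cite{BT} use momenta
of the form
\begin{equation}\label{eq:fista}
\alpha_k=\frac{t_k-1}{t_{k+1}},\quad\text{where}\quad t_0=1,\quad
t_k\ge\frac{k+2}{2},\quad t_k^2\ge t_{k+1}^2-t_{k+1}\qquad(\forall\knn).
\end{equation}
It is classical that \eqref{eq:fista} and $S\ne\varnothing$ imply
$F(x_k)-\mu=\mathcal O(1/k^2)$; see \cite{BT} and \cite[Chapter~30]{BMbook}.

\paragraph{Earlier and recent work.}
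For general convex objectives, convergence of the iterates was settled in 2025
by Jang--Ryu \cite{JR} and Bo\c t--Fadili--Nguyen \cite{BFN}. In infinite
dimensions this convergence is weak, and Bauschke--Tung \cite{BTung} showed that
it can fail to be strong. In the present affine-quadratic setting,
Moursi--Naguib--Pavlovic--Vavasis identified the weak limit as $P_Sx_0$
\cite[Theorem~4.4]{MNPV}. Their main result \cite[Theorem~5.4]{MNPV} gives
strong convergence for any momentum with $F(x_k)\to\mu$, under closedness
assumptions. They expand $x_k$ as the PGM iterate $T^kx_0$ plus a sum of
momentum terms, and treat the two parts separately. This calls on the
averagedness of $T$, a strong convergence theorem for asymptotically regular
affine maps, the identity $\fix L=\fix L^*$ for linear nonexpansive $L$, and
range theorems for compositions and for sums of operators.

Bartz--Bauschke--Gao--Moursi \cite[Theorem~4.1]{BBGM} then removed the
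closedness assumptions for the momenta \eqref{eq:fista}. Their density argument
rests on the bound for the iterates in \cite[Theorem~3.4]{MNPV} and on the
relation $x_k-y_k\to0$, imported from the weak convergence theory
\cite[Theorem~6.1]{BM}. It works for every affine proximal gradient operator, a
generality we do not pursue, but it does not cover arbitrary momenta; see
\cite[Remark~4.2]{BBGM}.

\paragraph{Contribution.}
No result of \cite{MNPV} or \cite{BBGM} is used below.
\begin{enumerate}[label=\fbox{R\arabic*}]
\item We prove both convergence theorems of \cite{MNPV} directly (see
Theorems~\ref{thm:weak} and~\ref{thm:main}). From the first step on, the
iterates $x_k$ stay in a closed affine subspace that contains $P_Sx_0$ and on
which $A$ is injective. It remains only to invert $A$ there. The expansion of
$x_k$ and the operator-theoretic results listed above all become unnecessary.
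\item Without closedness, we prove strong convergence whenever
$\prod_k\max\{1,|\alpha_k|\}<\infty$, and we bound the APG error by the PGM
error (see Theorem~\ref{thm:free}). This contains \cite[Theorem~4.1]{BBGM}, and
the proof requires no prior knowledge of FISTA.
\item If neither closedness nor a restriction on the momentum is imposed, a
bounded APG sequence with $F(x_k)\to\mu$ need not converge strongly (see
Example~\ref{ex:sharp}).
\end{enumerate}

\begin{remark}[origin of the ideas]
That gradient-type methods for least squares stay in $x_0+(\ker A)^\perp$ is
folklore; see, e.g., \cite[Chapter~6]{EHN}. Lemma~\ref{lem:inv} is the
constrained version. It has relatives in \cite[Proposition~2.5(iv)]{MNPV} and,
in continuous time, in \cite[Section~5.3]{Resc}. Identity \eqref{eq:pyth} and
the use of the bounded inverse theorem already occur in
\cite[Propositions~5.3 and~2.7]{MNPV}, and Lemma~\ref{lem:closed}(i) is standard
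\cite[Corollary~15.36]{BC}. The simplification consists in seeing that these
ingredients suffice.

Section~\ref{sec:free} uses residual polynomials, a standard tool of
regularization theory that was applied to Nesterov's method in
\cite{Neu,PR,Kin}. For the usual one-parameter family of momenta, Kindermann
\cite{Kin} writes them as a Landweber factor times a Gegenbauer polynomial,
which gives a bound of the type in Lemma~\ref{lem:scalar}. To handle general
momenta we use instead a sum of potential and kinetic energy, as is customary
for inertial methods; see, e.g., \cite{CD}.
\end{remark}

\noindent\textbf{Organization and notation.}
Section~\ref{sec:frame} contains three short lemmas, from which
Section~\ref{sec:main} derives the theorems of \cite{MNPV}.
Section~\ref{sec:free} removes closedness, and Section~\ref{sec:ex} presents the
limiting example. The symbols $P_C$ and $\iota_C$ stand for the projector onto
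$C$ and the indicator function of $C$, and $\NN=\{0,1,\dots\}$.

\section{A framework for arbitrary momentum}\label{sec:frame}

Define the closed linear subspaces
\begin{equation}
\boxed{E:=U-U,\qquad N:=E\cap\ker A,\qquad H:=E\cap N^\perp.}
\end{equation}
Since $E=N\oplus H$, the operator $A$ maps $H$ bijectively onto $A(E)$.

\begin{lemma}\label{lem:inv}
Every $x_k$ and every $y_k$ belongs to $x_0+N^\perp$.
\end{lemma}
\begin{proof}
The gradient step moves a point by a vector in $\ran A^*\subseteq N^\perp$, and
$P_U$ moves it by a vector in $E^\perp\subseteq N^\perp$. So $T$ maps the affine
subspace $x_0+N^\perp$ into itself. Since $y_{k+1}$ is an affine combination of
$x_k$ and $x_{k+1}$, the claim follows by induction.
\end{proof}

\begin{lemma}\label{lem:pyth}
Assume that $S\ne\varnothing$, and let $s\in S$. Then $As-b\perp A(E)$,
\begin{equation}\label{eq:pyth}
(\forall x\in U)\quad F(x)-\mu=\tfrac12\norm{A(x-s)}^2,
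\end{equation}
and $S=s+N$. Moreover, $\xb:=P_Sx_0$ satisfies
\begin{equation}\label{eq:H}
(\forall k\ge1)\quad x_k-\xb\in H.
\end{equation}
\end{lemma}
\begin{proof}
The point $As$ is nearest to $b$ in $A(U)=As+A(E)$, so $As-b\perp A(E)$.
Pythagoras' theorem now gives \eqref{eq:pyth}, whence $S=s+N$. Therefore
$x_0-\xb\in N^\perp$, and Lemma~\ref{lem:inv} yields $x_k-\xb\in N^\perp$. For
$k\ge1$, both $x_k$ and $\xb$ lie in $U$, so $x_k-\xb\in E$ as well.
\end{proof}

The three cases of \cite[Theorem~5.4]{MNPV} enter only through the next lemma.

\begin{lemma}\label{lem:closed}
Each of the conditions below implies that $A(E)$ is closed.
\begin{enumerate}
\item $\ran A$ and $E+\ker A$ are closed.
\item $f=\frac12\dist^2(\cdot,V)$ for a closed affine subspace $V$ such that
$U+V$ is closed.
\item $\dim X<\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): The map $A\colon X\to\ran A$ is open by the open mapping theorem, and it
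sends the open set $X\setminus(E+\ker A)$ onto $\ran A\setminus A(E)$. Hence
$A(E)$ is closed in $\ran A$, and so in $Y$.

(ii): With $Q$ as in Example~\ref{ex:map}, comparing the quadratic terms in the
two formulas for $f$ gives $\norm{Ax}=\norm{Qx}$ for all $x$. Thus $\ran A$ is
closed and $\ker A=V-V$. The set $E+\ker A$ is then a translate of $U+V$, and
(i) applies.

(iii): Here $A(E)$ is finite-dimensional.
\end{proof}

\section{Weak and strong convergence to the nearest solution}\label{sec:main}

The first consequence is \cite[Theorem~4.4]{MNPV}.

\begin{theorem}[weak convergence]\label{thm:weak}
If $S\ne\varnothing$ and $(x_k)_\knn$ is bounded with all its weak cluster
points in $S$, then $x_k\rightharpoonup P_Sx_0$.
\end{theorem}
\begin{proof}
Since $H$ is weakly closed, Lemma~\ref{lem:pyth} shows that every weak cluster
point $w$ satisfies $w-P_Sx_0\in N\cap H=\{0\}$. A bounded sequence with only
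one weak cluster point converges weakly to it.
\end{proof}

The second is the main theorem, \cite[Theorem~5.4]{MNPV}.

\begin{theorem}[strong convergence]\label{thm:main}
Assume that $A(E)$ is closed, as it is in each case of Lemma~\ref{lem:closed}.
Then $S\ne\varnothing$ and, for every real sequence $(\alpha_k)_\knn$,
\begin{equation}
F(x_k)\to\mu\quad\Longrightarrow\quad x_k\to P_Sx_0.
\end{equation}
In particular, $x_k\to P_Sx_0$ for the momenta \eqref{eq:fista}.
\end{theorem}
\begin{proof}
The affine subspace $A(U)$ is closed, so it contains a point nearest to $b$;
that is, $S\ne\varnothing$. The map $A\colon H\to A(E)$ is a continuous linear
bijection of Hilbert spaces, so its inverse has a finite norm $c$. By
\eqref{eq:H} and \eqref{eq:pyth}, for $k\ge1$,
\begin{equation}
\norm{x_k-P_Sx_0}^2\le c^2\norm{A(x_k-P_Sx_0)}^2=2c^2\big(F(x_k)-\mu\big).
\end{equation}
This proves the implication. The last assertion follows from the classical rate
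quoted after \eqref{eq:fista}, as in \cite{MNPV}. Corollary~\ref{cor:fista}
below also proves it without that rate.
\end{proof}

\section{Strong convergence without closedness}\label{sec:free}

This section is independent of Section~\ref{sec:main}. In place of closedness,
it uses the condition
\begin{equation}\label{eq:kappa}
\boxed{\kappa:=\prod_{k\in\NN}\max\{1,|\alpha_k|\}<\infty.}
\end{equation}
Momenta in $[-1,1]$ have $\kappa=1$. They include $\alpha_k=(t_k-1)/t_{k+1}$ for
every nondecreasing sequence $(t_k)_\knn$ with $t_0\ge1$, and hence the choices
in \cite{Nes,BT,CD}.

Define polynomials in $\lambda$ by $p_0:=1$, $\rho_0:=0$ and
\begin{equation}\label{eq:poly}
p_{k+1}:=\lambda(p_k+\rho_k),\qquad \rho_{k+1}:=\alpha_k(p_{k+1}-p_k).
\end{equation}
These are the values of $x_k$ and $y_k-x_k$ in \eqref{eq:apg} when $x_0=1$ and
$T$ is multiplication by $\lambda$.

\begin{lemma}\label{lem:scalar}
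Under \eqref{eq:kappa}, we have $p_k(\lambda)^2\le\kappa^2\lambda^k$ for all
$\knn$ and $\lambda\in\left]0,1\right[$.
\end{lemma}
\begin{proof}
Put $W_k:=(1-\lambda)p_k^2+\lambda\rho_k^2$. Substitute
$p_{k+1}=\lambda(p_k+\rho_k)$ and $p_{k+1}-p_k=\lambda\rho_k-(1-\lambda)p_k$ on
the left below. The mixed terms cancel, leaving
\begin{equation}
(1-\lambda)p_{k+1}^2+\lambda(p_{k+1}-p_k)^2
=\lambda(1-\lambda)p_k^2+\lambda^2\rho_k^2=\lambda W_k.
\end{equation}
Hence $W_{k+1}\le\max\{1,\alpha_k^2\}\,\lambda W_k$. Since $W_0=1-\lambda$, we
obtain $(1-\lambda)p_k^2\le W_k\le\kappa^2\lambda^k(1-\lambda)$.
\end{proof}

\begin{fact}[spectral theorem]\label{fact:spec}
Let $M$ be a self-adjoint operator on a real Hilbert space with $0\le M\le\Id$,
and let $h$ be a vector in that space. There is a finite Borel measure $\nu$ on
$[0,1]$ such that $\norm{q(M)h}^2=\int q^2\,d\nu$ for every real polynomial $q$,
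and $\nu(\{1\})=\norm{P_{\ker(\Id-M)}h}^2$.
\end{fact}
\begin{proof}
Apply \cite[Chapter~12]{Rud} to the complexification of $M$.
\end{proof}

\begin{theorem}[strong convergence and comparison with PGM]\label{thm:free}
Assume \eqref{eq:kappa} and $S\ne\varnothing$. Then $x_k\to P_Sx_0$ and
$y_k\to P_Sx_0$. Moreover, whenever $m\ge1$ and $k\ge2m$,
\begin{equation}\label{eq:compare}
\norm{x_k-P_Sx_0}\le\kappa\,\norm{T^mx_0-P_Sx_0}.
\end{equation}
\end{theorem}
\begin{proof}
Put $\xb:=P_Sx_0$ and $L:=P_E(\Id-\frac1\beta A^*A)$. We have
$P_Uz=\xb+P_E(z-\xb)$ for all $z$, and $P_EA^*(A\xb-b)=0$ by
Lemma~\ref{lem:pyth}. Therefore $Ty-\xb=L(y-\xb)$ for all $y\in X$. By
induction, $x_k-\xb=p_k(L)(x_0-\xb)$ and $y_k-x_k=\rho_k(L)(x_0-\xb)$. For
$k\ge1$, the quotient $q_k:=p_k/\lambda$ is a polynomial, so
\begin{equation}
x_k-\xb=q_k(L)h,\qquad\text{where}\quad h:=L(x_0-\xb)=x_1-\xb\in H.
\end{equation}
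The restriction $M:=L|_E$ maps $E$ into $E$ and satisfies
\begin{equation}
(\forall u,v\in E)\quad \scal{Mu}{v}=\scal{u}{v}-\tfrac1\beta\scal{Au}{Av}.
\end{equation}
Thus $M$ is self-adjoint, $0\le M\le\Id$, and $\ker(\Id-M)=N$. As $h\perp N$,
the measure $\nu$ of Fact~\ref{fact:spec} has $\nu(\{1\})=0$. For $k\ge2$,
Lemma~\ref{lem:scalar} and continuity give $q_k^2\le\kappa^2\lambda^{k-2}$ on
$[0,1]$. By dominated convergence,
\begin{equation}
\norm{x_k-\xb}^2=\int q_k^2\,d\nu\le\kappa^2\int\lambda^{k-2}\,d\nu\to0.
\end{equation}
Since $|\alpha_k|\le\kappa$, also $y_k\to\xb$. Finally, for $k\ge2m$ the last
integral is at most
$\int\lambda^{2m-2}\,d\nu=\norm{M^{m-1}h}^2=\norm{T^mx_0-\xb}^2$.
\end{proof}

Condition \eqref{eq:fista} permits occasional decreases of $t_k$, so it does not
force $\alpha_k\le1$. It does, however, imply \eqref{eq:kappa}, and this yields
\cite[Theorem~4.1]{BBGM}.

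\begin{corollary}\label{cor:fista}
The momenta \eqref{eq:fista} have $\kappa\le2$. For these momenta,
$S\ne\varnothing$ therefore implies $x_k\to P_Sx_0$, $y_k\to P_Sx_0$ and
$F(x_k)\to\mu$.
\end{corollary}
\begin{proof}
Put $\sigma_k:=t_k/(k+1)$, so that $\sigma_0=1$ and $\sigma_k\ge\frac12$. By
\eqref{eq:fista},
\begin{equation}
\Big(\frac{t_k}{t_{k+1}}\Big)^2\ge1-\frac1{t_{k+1}}\ge\frac{k+1}{k+3}
\ge\Big(\frac{k+1}{k+2}\Big)^2,
\end{equation}
so $\sigma_k/\sigma_{k+1}\ge1$. Also
$0\le\alpha_k\le t_k/t_{k+1}\le\sigma_k/\sigma_{k+1}$. Telescoping gives
$\prod_{k<n}\max\{1,|\alpha_k|\}\le\sigma_0/\sigma_n\le2$ for every $n$. Now use
Theorem~\ref{thm:free} and \eqref{eq:pyth}.
\end{proof}

\begin{remark}
Taking $\alpha_k\equiv0$ in Theorem~\ref{thm:free} gives $T^kx_0\to P_Sx_0$. So
the agreement of the PGM and APG limits, observed in \cite{MNPV}, follows too.
Taking $\alpha_k\equiv-1$ gives $x_{2m}=T^mx_0$, so equality can occur in
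\eqref{eq:compare}.
\end{remark}

\section{APG for a multiplication operator}\label{sec:ex}

Theorem~\ref{thm:main} restricts the operator, while Theorem~\ref{thm:free}
restricts the momentum. The two restrictions cannot be dropped simultaneously.

\begin{example}\label{ex:sharp}
Let $X=Y=U=L^2[0,1]$, $(Ax)(\lambda)=\sqrt{1-\lambda}\,x(\lambda)$, $b=0$,
$\beta=1$ and $x_0\equiv1$, so that $S=\{0\}$ and $\mu=0$. There is a
nonnegative momentum sequence for which $F(x_k)\to0$ and $x_k\rightharpoonup0$,
but $\norm{x_k}\not\to0$.
\end{example}
\begin{proof}
Here $T$ is multiplication by $\lambda$, so it increases neither the norm nor
$F$. Each $x_k$ is a polynomial with $x_k(1)=1$. We choose the momentum in
blocks. Suppose that the $\alpha_k$ with $k<n$ are fixed and that $y_n=x_n=:p$,
as is the case for $n=0$. Given $m\ge1$, let $\alpha_{n+m-1}:=m^{3/2}$ and let
the other terms among $\alpha_n,\dots,\alpha_{n+m}$ be zero. Then
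$x_{n+i}=T^ip$ for $0\le i\le m$, and
\begin{equation}
y_{n+m+1}=x_{n+m+1}=\lambda^{m+1}p-m^{3/2}\lambda^m(1-\lambda)p.
\end{equation}
As $m\to\infty$, we have $\norm{\lambda^{m+1}p}\to0$. The substitution
$\lambda=1-\tau/m$ and dominated convergence give, for $j\in\NN$,
\begin{equation}
m^{j+1}\int_0^1\lambda^{2m}(1-\lambda)^jp(\lambda)^2\,d\lambda
\to\int_0^\infty e^{-2\tau}\tau^j\,d\tau=\frac{j!}{2^{j+1}}.
\end{equation}
The cases $j=2$ and $j=3$ show that $\norm{x_{n+m+1}}\to\frac12$ and
$F(x_{n+m+1})\to0$, respectively. In the $\ell$th block, fix $m$ so large that
$\frac14\le\norm{x_{n+m+1}}\le1$ and $F(x_{n+m+1})\le1/\ell$, and start the next
block at $n+m+1$. The resulting sequence satisfies $F(x_k)\to0$ and
$\norm{x_k}\le1$ for all $k$, while $\norm{x_k}\ge\frac14$ infinitely often.
Since $Ax_k\to0$, its weak cluster points lie in $\ker A=\{0\}$, so
$x_k\rightharpoonup0$.
\end{proof}

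\end{document}
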